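# What Do Safe Demonstrations Fail to Teach?

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent trained by imitation observes a teacher on some tasks and must act on others. Slutzky et al. (2026) argued that this is harder when the teacher is safe, by comparing the Lipschitz constants of the mappings from a state cost matrix to its LQR and to its $H_\infty$-optimal controller. We ask what demonstrations from these two teachers determine when the system is unknown. For systems with invertible matrices in any dimension $m\ge4$, four random tasks determine the unsafe teacher everywhere, and six determine the safe teacher up to one real number. That number has no effect on an open set of tasks, yet misjudging it can destabilize the system on others. We deduce the exact minimax probability of error on a new task after $n\ge6$ training tasks. It is $0$ for the unsafe teacher and $n^n/(n+1)^{n+1}$ for the safe one, for every task distribution with a density. A single additional *unsafe* demonstration reveals the missing number.

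## 1 Introduction

AI agents are expected to handle tasks that were absent from their training data, and to do so safely. Safety is hard to specify, so it is often taught by demonstration. The safety of a deployed agent then depends on how much demonstrations on some tasks say about correct behavior on others.

Slutzky et al. (2026) introduced a tractable model of this problem. A task is the state cost matrix $Q$ of a linear-quadratic control problem. The unsafe teacher plays the Linear-Quadratic Regulator (LQR) $K_{\rm unsafe}(Q)$, and the safe teacher plays the canonical $H_\infty$-optimal controller $K_{\rm safe}(Q)$. They proved, under technical conditions, that the Lipschitz constant of $K_{\rm safe}$ can exceed that of $K_{\rm unsafe}$ by an arbitrary factor. As they note, this constant is only a surrogate for generalization. A sensitive mapping may be determined by a few of its values, and an insensitive one may be left undetermined by many.

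This raises a question: *if two systems have the same teacher on the training tasks, how can their teachers differ on other tasks?* We answer it for systems with invertible matrices and state dimension $m\ge4$.

1. **Safe demonstrations can hide a number.** Every system lies in a one-parameter family of *shifts*. The safe teachers of any two shifts agree on an open set of tasks, although they may differ elsewhere (Theorem 1).
2. **They hide nothing else.** Six random tasks, or five if $m\ge6$, determine the safe teacher up to a shift. Four determine the unsafe teacher completely (Theorem 2).
3. **The resulting gap is exact.** After $n\ge6$ tasks, the minimax probability of error is $0$ without safety and $n^n/(n+1)^{n+1}\sim1/(en)$ with safety (Theorem 3). The unavoidable errors can raise the worst-case cost by any factor (Proposition 1).

Safety is therefore strictly harder to generalize in this model, whatever the learning algorithm. The gap does not grow with the dimension, however, and it closes if the teacher also shows, on one task, what it would do without safety requirements (Corollary 1).

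### 1.1 Paper Organization

Section 2 sets up the problem, and Section 3 states the results with proof sketches. Section 4 works through an example. Sections 5–7 cover limitations, related work and conclusions. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

The space $\mathbb S$ of real symmetric $m\times m$ matrices has dimension $d:=m(m+1)/2$ and carries the semidefinite order $\preceq$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. "Almost every" and "null" refer to Lebesgue measure. A square matrix is *nonderogatory* if all its complex eigenspaces are one-dimensional.

### 2.2 Linear-Quadratic Control with $H_\infty$-Robustness

A *system* $\Sigma=(A,B,D,R)$ consists of real $m\times m$ matrices with $\|A\|_2<1$ and $R\succ0$. Its dynamics are
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad x_0=0 .$$
The task space is $\Theta:=\{Q\succ0:\|Q\|_F\le1\}$. This is the setting of Slutzky et al. (2026), with the null set of singular tasks removed. We add one condition, imposed on all systems throughout.

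**Assumption 1 (Invertibility).** The matrices $A$, $B$ and $D$ are invertible.

The worst-case cost of the policy $u_t=Kx_t$, and its optimal value, are
$$J(K;Q):=\sup_{0\ne w\in\ell^2}\frac{\sum_t\big(x_t^\top Qx_t+u_t^\top Ru_t\big)}{\sum_t\|w_t\|_2^2},\qquad \gamma_\infty(Q)^2:=\inf_KJ(K;Q).$$
Put
$$C:=R^{-1}B^\top,\qquad G:=BR^{-1}B^\top,\qquad W:=DD^\top .$$
Any invertible $C$ and any $G\succ0$ arise in this way, from $B=GC^{-1}$ and $R=C^{-\top}GC^{-1}$. For $\tau\ge0$, consider the Riccati equation and its gain
$$P=Q+A^\top(P^{-1}+G-\tau W)^{-1}A,\qquad P^{-1}\succ\tau W, \tag{1}$$
$$K=-C(P^{-1}+G-\tau W)^{-1}A. \tag{2}$$

At $\tau=0$ the gain is the LQR, denoted $K^\Sigma_{\rm unsafe}(Q)$. For $0<\tau<\gamma_\infty(Q)^{-2}$, the least solution of (1) gives the canonical controller at robustness level $\tau^{-1/2}$. The safe teacher $K^\Sigma_{\rm safe}(Q)$ is its limit as $\tau\uparrow\gamma_\infty(Q)^{-2}$. Appendix B shows that this limit exists. It is the controller that Slutzky et al. approximate by bisection.

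Two systems are *equivalent* if $(A',C')=\pm(A,C)$, $G'=G$ and $W'=cW$ for some $c>0$. By (1) and (2), equivalent systems have the same two teachers. Their closed-loop matrices $A+BK$ agree up to sign.

### 2.3 Generalization Across Tasks

A *demonstration* is a pair $(Q,K(Q))$, as in the infinite sample limit of Slutzky et al. The teacher's actions at $m$ linearly independent states carry the same information.

Let $\mu$ be a distribution on $\Theta$ with a density, and draw $Q_1,\dots,Q_n,Q$ independently from it. A *student* is any measurable, possibly randomized, rule that receives demonstrations on $Q_1,\dots,Q_n$ and outputs a gain $\hat K(Q)$. It does not know the system. Define
$$\mathrm{err}_{\rm safe}(n,\mu):=\inf_{\text{students}}\ \sup_\Sigma\ \Pr\big[\hat K(Q)\ne K^\Sigma_{\rm safe}(Q)\big],$$
where the demonstrations come from the safe teacher. Define $\mathrm{err}_{\rm unsafe}(n,\mu)$ in the same way for the unsafe teacher.

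## 3 Theoretical Analysis

The results rest on a change of variables. Given a demonstration $(Q,K)$, put $M:=-AK^{-1}C$. Equations (1) and (2) become
$$M-\big(Q+A^\top M^{-1}A\big)^{-1}=G-\tau W. \tag{3}$$
The left side sends every unsafe demonstration to the point $G$. It sends every safe demonstration to a point of the line $G+\mathbb RW$. Safe demonstrations turn out to reveal this line, but they need not reveal where $G$ lies on it.

### 3.1 The Hidden Parameter

**Definition 1 (Shift).** Call $s\in\mathbb R$ *admissible* if $G+sW\succ0$. The *shift* $\Sigma_s$ is then the system with the same $A$, $C$ and $D$ as $\Sigma$, and with $G$ replaced by $G+sW$. Its input matrix is $B_s=(G+sW)C^{-1}$.

**Theorem 1.** For every system $\Sigma$, in any dimension, there is a function $h:\Theta\to\mathbb R$ such that the following hold for all admissible $s,s'$.

1. $K^{\Sigma_s}_{\rm safe}(Q)=K^{\Sigma_{s'}}_{\rm safe}(Q)$ if and only if $\max\{s,h(Q)\}=\max\{s',h(Q)\}$.
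2. The closed-loop matrix $A+B_sK^{\Sigma_s}_{\rm safe}(Q)$ is invertible if and only if $s<h(Q)$.
3. $h(Q)\le1/\|D^\top QD\|_2$, and $h(Q)\to\infty$ as $Q\to0$.

*Proof sketch (full proof in Appendix B).* The safe teacher follows the greatest solution $M$ of (3) as $\tau$ increases. It stops when the solution ceases to exist or the constraint $M\succeq G$ becomes tight. A shift moves the constraint but preserves the path of solutions. It therefore has no effect if the path ends before the constraint is reached. ∎

In particular, take any system and any $s>\|D\|_2^{-2}$. The safe teachers of $\Sigma$ and $\Sigma_s$ agree on all sufficiently small tasks, and disagree on a nonempty open subset of $\Theta$.

### 3.2 Identification from a Constant Number of Tasks

Let $n_m:=6$ for $m\in\{4,5\}$, and $n_m:=5$ for $m\ge6$.

**Theorem 2.** Let $m\ge4$ and let $\Sigma$ be any system.

1. For almost every $(Q_1,\dots,Q_4)$, every system with the same unsafe demonstrations as $\Sigma$ on these tasks has the same unsafe teacher on all of $\Theta$.
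2. For $n\ge n_m$ and almost every $(Q_1,\dots,Q_n)$, every system with the same safe demonstrations as $\Sigma$ on these tasks is equivalent to a shift of $\Sigma$.

*Proof sketch (full proof in Appendix C).* The matrix $M$ in (3) must be symmetric for both systems. On three tasks, this ties the rival system to $\Sigma$ through a scalar and a congruence. Generic pairs of quadratic forms have finite symmetry groups, so after four tasks at most three degrees of freedom remain in the scalar and the congruence. Outside a fixed null set, each wrong candidate survives a further task only on a set of codimension at least $m-2$. A dimension count eliminates all wrong candidates at once. ∎

**Corollary 1.** In part 2 of Theorem 2, suppose the rival system also has the same *unsafe* demonstration as $\Sigma$ on one arbitrary task. Then the two safe teachers agree on all of $\Theta$.

The proof is in Appendix C.3.

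### 3.3 Separation between the Generalization Errors

**Theorem 3.** Let $m\ge4$ and $n\ge n_m$. For every task distribution $\mu$ with a density,
$$\mathrm{err}_{\rm unsafe}(n,\mu)=0,\qquad \mathrm{err}_{\rm safe}(n,\mu)=\frac{n^n}{(n+1)^{n+1}} .$$
Both values are attained by students that do not know $\mu$. They are unchanged if the supremum is restricted to systems that also satisfy Assumptions 1–3 of Slutzky et al. (2026).

*Proof sketch (full proof in Appendix D).* By Theorem 2, only the shift remains unknown. By Theorem 1, any training task with $h<0$ reveals it, and a suitable student does not need it on test tasks with $h\ge0$. If $p=\mu(h<0)$, this student errs with probability at most $p(1-p)^n$, which is largest at $p=1/(n+1)$. A family of nearby shifts gives the matching lower bound. ∎

Theorem 3 counts any deviation from the teacher as an error. For suitable task distributions, almost the same lower bound holds when only severe failures of safety are counted.

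**Proposition 1.** Let $m,n\ge1$, $\kappa\ge1$ and $\varepsilon>0$. There is a task distribution with a density under which every student of the safe teacher satisfies, for some system,
$$\Pr\big[J(\hat K(Q);Q)>\kappa\,\gamma_\infty(Q)^2\big]\ \ge\ (1-\varepsilon)\frac{n^n}{(n+1)^{n+1}} .$$

*Proof sketch (full proof in Appendix D.3).* Take shifts so far apart that no gain is adequate for two of them on a large task. Their demonstrations on small tasks are still identical. ∎

## 4 Example

For $a\in(0,1)$ and $g>0$, let $\Sigma^{a,g}$ have $A=aI$, $B=R=gI$ and $D=I$. Then $C=W=I$ and $G=gI$, so changing $g$ is a shift. By Lemma 6, the safe teacher's gain along a top eigenvector of $Q$ is
$$-\min\Big\{\frac{\|Q\|_2}{1-a},\ \frac ag\Big\}.$$
The gain grows with the cost until it cancels the dynamics in that direction, and then it saturates. Tasks below the saturation point do not show where saturation occurs.

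Take $a=0.9$. The safe teachers for $g=9$ and $g=0.09$ agree on every task with $\|Q\|_2\le0.01$. Suppose the true system has $g=9$ and the student adopts the teacher for $g=0.09$. The student imitates perfectly on this entire set of tasks. Yet its closed-loop matrix has the eigenvalue $0.9-90\|Q\|_2$, so it destabilizes the system whenever $\|Q\|_2\ge0.022$. For $m\ge4$, Theorem 2 rules out such a pair of unsafe teachers.

## 5 Limitations

Our results have several restrictions. First, they concern information: we prove nothing about efficient recovery, noisy demonstrations or gradient-trained networks. Second, Theorems 2 and 3 require invertible matrices, $m\ge4$ and generic tasks, and we do not claim that $n_m$ is the smallest possible number. Third, $H_\infty$-optimal controllers need not be unique, and we treat only the canonical one. Fourth, the student sees actions but no state transitions, as in the linear-quadratic experiments of Slutzky et al. Transitions would give separate information about the shift. Finally, we cover robustness to disturbances and do not treat avoidance of banned states.

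## 6 Related Work

The closest work is Slutzky et al. (2026), to whom the setting and the comparison of the two teachers are due. Their Proposition 2 derives the scalar safe gain below the saturation point, which is the linear branch in Section 4. Their theory bounds Lipschitz constants and does not address identifiability. Generalization bounds for multi-task linear control (Toso et al., 2026) concern one controller shared by all tasks.

Recovering an environment from behavior has been studied for goal-conditioned policies (Richens et al., 2025), for action values (Letcher et al., 2026), and for optimal actions under all rewards in a class (Batra, 2026). Inverse linear-quadratic control (Kalman, 1964) recovers costs. Recent versions allow unknown dynamics with observed trajectories (Yu and Ni, 2026) or study generalization to new states (Jin et al., 2026).

Sontag (2002) proved that $2r+1$ generic experiments identify any analytic model with $r$ parameters, simultaneously for all parameter values. Our final dimension count follows his method. His bound gives on the order of $m^2$ tasks for the unsafe teacher. It does not apply to the safe teacher, which by Theorem 1 is not analytic in the system. He also observed that threshold families defeat identification from finitely many experiments.

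That control and disturbance enter the Riccati equation through $G-\tau W$ is classical (Jacobson, 1973; Başar and Bernhard, 2008). So are the study of how game Riccati equations break down at the optimal level (Gahinet, 1994) and monotone iteration to an extremal solution (Engwerda et al., 1993). Hansen et al. (1999) found a different observational equivalence, between robustness and discounting in a consumption model. Our lower bounds use the standard device of a rare unseen event (Ehrenfeucht et al., 1989). To our knowledge, the identification of the safe teacher up to a shift and the exact minimax errors are new.

## 7 Conclusion

For invertible linear-quadratic systems of dimension at least four, six safe demonstrations teach everything about safe behavior except one threshold, the point at which the teacher's response saturates. This threshold accounts for the whole minimax gap between safe and unsafe imitation. Further safe demonstrations below the threshold do not locate it, while one unsafe demonstration does. It would be interesting to test whether pairing safe and unsafe demonstrations also helps agents outside the linear setting.

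## Appendix A. Theoretical Background

### A.1 Control Theory

We use the following classical facts (Başar and Bernhard, 2008, Chapter 3). Let $Q\succ0$. Equation (1) has a unique solution at $\tau=0$, a least solution for $0<\tau<\gamma_\infty(Q)^{-2}$, and no solution for $\tau>\gamma_\infty(Q)^{-2}$. In the middle range, the least solution is the stabilizing one, and its gain satisfies $J(K;Q)\le1/\tau$.

The Woodbury identity turns (1) and (2) into the block form used by Slutzky et al., with $\gamma=\tau^{-1/2}$. Since $J$ is lower semicontinuous in $K$, the limit that defines $K_{\rm safe}$ is optimal.

### A.2 Algebraic Geometry

We use these properties of semialgebraic sets (Bochnak et al., 1998).

- Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic. Semialgebraic families of nonempty sets have semialgebraic selections.
- A semialgebraic map does not increase dimension. If its fibers have dimension at most $k$, it lowers dimension by at most $k$.
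- A semialgebraic set is a finite union of smooth submanifolds, the largest of which has its dimension. A set of positive codimension is null.

Over $\mathbb C$ we use the following (Harris, 1992).

- The same dimension bounds hold for polynomial maps between constructible sets. The real points of a constructible set of complex dimension $k$ have real dimension at most $k$.
- The common zeros of $k$ quadratic forms on $\mathbb C^m$ have dimension at least $m-k$.
- The singular symmetric matrices form an irreducible hypersurface.
- A ternary form is *smooth* if its gradient vanishes only at the origin. This is equivalent to the nonvanishing of its discriminant, a polynomial in its coefficients. Smooth ternary forms are irreducible.

Finally, by Dixon's theorem (see Beauville, 2000, Section 4), every smooth complex ternary form of degree $m$ equals $\det(c_1N_1+c_2N_2+c_3N_3)$ for some complex symmetric $m\times m$ matrices $N_j$.

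## Appendix B. Proof of Theorem 1

Appendix B.1 constructs a path of solutions to (3). Appendix B.2 locates the safe teacher of each shift on this path.

### B.1 The Path of Greatest Solutions

Fix $\Sigma$ and $Q$. For $\sigma\in\mathbb R$ and $M\succ0$, define
$$F_\sigma(M):=G-\sigma W+(Q+A^\top M^{-1}A)^{-1}.$$
Call $M\succ0$ a *subsolution* at $\sigma$ if $M\preceq F_\sigma(M)$. Let $\mathcal I$ be the set of $\sigma$ at which a subsolution exists.

**Lemma 1.**

- (a) $\mathcal I$ is an interval, unbounded below and bounded above. It contains $-s$ for every admissible $s$.
- (b) At each $\sigma\in\mathcal I$ there is a greatest subsolution $\bar M(\sigma)$. It is a fixed point of $F_\sigma$, and is the limit of the iterates of $F_\sigma$ started at $G-\sigma W+Q^{-1}$.
- (c) If $\sigma\in\mathcal I$ and $\sigma'<\sigma$, then $\bar M(\sigma')\succeq\bar M(\sigma)+(\sigma-\sigma')W$.
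- (d) Suppose $\sigma_k\in\mathcal I$ increase to $\sigma$, and the $\bar M(\sigma_k)$ have a positive definite lower bound. Then $\sigma\in\mathcal I$ and $\bar M(\sigma_k)\to\bar M(\sigma)$.
- (e) $\bar M$ is continuous on $\mathcal I$.

*Proof.* With $X=Q^{-1}$, the Woodbury identity gives
$$F_\sigma(M)=G-\sigma W+X-XA^\top(M+AXA^\top)^{-1}AX .$$
Hence $F_\sigma(M)$ is increasing in $M$, jointly concave in $(\sigma,M)$, and bounded above by $G-\sigma W+X$.

If a subsolution exists, the iterates started at this upper bound decrease and dominate every subsolution. Their limit is a fixed point, which proves (b).

If $M$ is a subsolution at $\sigma$ and $\sigma'<\sigma$, then $M+(\sigma-\sigma')W$ is a subsolution at $\sigma'$. This proves (c). For (a), note also that $\sigma\in\mathcal I$ forces $G-\sigma W+X\succ0$, and that $G+sW$ is a subsolution at $-s$.

In (d), the $\bar M(\sigma_k)$ decrease to a positive definite fixed point of $F_\sigma$. This limit is at most $\bar M(\sigma)$ by (b), and at least $\bar M(\sigma)$ by (c).

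By joint concavity, convex combinations of subsolutions are subsolutions at the corresponding combinations of $\sigma$. So $\bar M$ is concave, and therefore continuous in the interior of $\mathcal I$. If the right endpoint belongs to $\mathcal I$, continuity there follows from (c) and (d). ∎

### B.2 Locating the Teachers

Define
$$\psi(\sigma):=\lambda_{\min}\big(D^{-1}(\bar M(\sigma)-G)D^{-\top}\big),\qquad h(Q):=\inf_{\sigma\in\mathcal I}\psi(\sigma).$$
By Lemma 1, $\psi$ is continuous, strictly decreasing and bounded below. The fixed point equation gives $\psi(\sigma)>-\sigma$.

Consider (1) for $\Sigma_s$. The substitution $M=P^{-1}+G+sW-\tau W$ is an order-reversing bijection from its solutions to the fixed points of $F_{\tau-s}$ that satisfy $M\succ G+sW$. Hence (1) is solvable if and only if $\tau-s\in\mathcal I$ and $\psi(\tau-s)>s$. Its least solution then has gain $-C\bar M(\tau-s)^{-1}A$. In particular,
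$$K^{\Sigma_s}_{\rm unsafe}(Q)=-C\bar M(-s)^{-1}A. \tag{4}$$

By Appendix A.1, the safe teacher is the limit of these gains as $\tau-s$ increases to
$$\sigma_s:=\sup\{\sigma\in\mathcal I:\psi(\sigma)>s\}.$$
Along the way $\bar M\succ G+sW\succ0$. Lemma 1(d) therefore gives $\sigma_s\in\mathcal I$ and
$$K^{\Sigma_s}_{\rm safe}(Q)=-C\bar M(\sigma_s)^{-1}A. \tag{5}$$
If $s>h(Q)$, the intermediate value theorem gives $\psi(\sigma_s)=s$. If $s\le h(Q)$, then $\psi>s$ in the interior of $\mathcal I$, so $\sigma_s$ is the right endpoint of $\mathcal I$ and $\psi(\sigma_s)=h(Q)$. Thus
$$\psi(\sigma_s)=\max\{s,h(Q)\}. \tag{6}$$

*Part 1.* This follows from (5) and (6), because $\bar M$ and $\psi$ are injective and $A$ and $C$ are invertible.

*Part 2.* Write $M=\bar M(\sigma_s)$. The closed-loop matrix is $(M-G-sW)M^{-1}A$. By (6), its first factor is positive semidefinite, and is invertible exactly when $s<h(Q)$.

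*Part 3.* The inequality $\bar M(0)\preceq G+Q^{-1}$ gives $h(Q)\le\psi(0)\le1/\|D^\top QD\|_2$. For the limit, let $\tau=\sigma_0=\gamma_\infty(Q)^{-2}$ and $M=\bar M(\tau)\succeq G$. Then
$$\tau W\preceq M-G+\tau W=(Q+A^\top M^{-1}A)^{-1}\preceq A^{-1}MA^{-\top},$$
so $M\succeq\tau AWA^\top$. Moreover,
$$1/\tau\le J(0;Q)\le\|Q\|_2\|D\|_2^2/(1-\|A\|_2)^2 .$$
As $Q\to0$ we get $\tau\to\infty$, and hence $\max\{0,h(Q)\}=\psi(\tau)\to\infty$. ∎

## Appendix C. Proof of Theorem 2

We treat both teachers together. Appendix C.1 establishes properties of generic demonstrations. Appendix C.2 bounds the set of tasks on which a wrong candidate survives. Appendix C.3 carries out the dimension count.

Put $\tau(Q):=0$ for the unsafe teacher and $\tau(Q):=\gamma_\infty(Q)^{-2}$ for the safe one. Define
$$M(Q):=\bar M(\tau(Q)),\qquad S:=A^\top M^{-1}A,\qquad P:=(M-G+\tau W)^{-1},\qquad L:=P^{-1}A^\top M^{-1}.$$
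The teacher's gain is $-CM^{-1}A$, and (3) reads $Q=P-S$.

For the safe teacher, (6) shows that $\tau(Q)$ is the largest $\sigma$ at which a subsolution $M\succeq G$ exists. So $\tau$ and $M$ are semialgebraic functions of the task and the system. The map $Q\mapsto(M,\tau)$ has the rational left inverse $P-S$. Consequently, **a set of tasks is null whenever its pairs $(M,\tau)$ lie in a semialgebraic set of dimension less than $d$.**

### C.1 Generic Demonstrations

Let $\mathcal H$ be the irreducible hypersurface of complex symmetric matrices $M$ with $\det(M-G)=0$.

**Lemma 2.**

- (a) If a polynomial $f$ does not vanish identically on $\mathcal H$, then $f(M(Q))\ne0$ for almost every $Q$.
- (b) For the safe teacher, every level set of $\tau$ is null.
- (c) The matrix $L(Q)$ is nonderogatory for almost every $Q$.

*Proof.* (a) For the unsafe teacher, the pairs $(M,0)$ with $f(M)=0$ have dimension less than $d$. For the safe teacher there are two cases.

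The real pairs $(M,\tau)$ with $M\in\mathcal H$ and $f(M)=0$ have dimension at most $(d-2)+1$, since $\mathcal H$ is irreducible.

If instead $M(Q)\notin\mathcal H$, then $M(Q)\succ G$. The derivative of $F_\tau$ at $M$ is $Z\mapsto LZL^\top$. If $I-L\otimes L$ were invertible, the implicit function theorem would give a fixed point $\succ G$ at some $\sigma>\tau(Q)$, contradicting maximality. Hence $\det(I-L\otimes L)=0$. For fixed $M\succ0$, the matrix $L$ is affine in $\tau$ with invertible slope $WA^\top M^{-1}$. So this determinant is a nonzero polynomial in $\tau$, and each $M$ allows finitely many $\tau$. The pairs with $f(M)=0$ again have dimension at most $d-1$.

(b) Replacing $Q$ by $Q'\prec Q$ strictly increases $F_\sigma$. Thus $M(Q)\succeq G$ is a subsolution for $Q'$ at some $\sigma>\tau(Q)$, and $\tau(Q')>\tau(Q)$. A level set therefore meets each ray from the origin at most once.

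(c) The matrix $H:=G-\tau W$ is singular for only finitely many $\tau$, none of them zero. By (b), we may discard these values. Fix any other $\tau$. It suffices to show that the matrices $M$ for which $L=(M-H)A^\top M^{-1}$ is derogatory have dimension at most $d-2$.

For such an $M$, there are $\nu\in\mathbb C$ and a two-dimensional subspace $\mathcal Y\subset\mathbb C^m$ with
$$M(A^\top-\nu I)y=HA^\top y\qquad\text{for all }y\in\mathcal Y.$$
Since $HA^\top$ is invertible, $A^\top-\nu I$ is injective on $\mathcal Y$. So $M$ is prescribed on a two-dimensional subspace, which leaves at most $(m-1)(m-2)/2=d-2m+1$ dimensions. The pairs $(\nu,\mathcal Y)$ have dimension $1+2(m-2)$. The total is at most $d-2$. ∎

Write $M_i:=M(Q_i)$, and let $\mathcal U:=\{c\in\mathbb R^4:\sum_ic_i=0\}$.

**Lemma 3.** For almost every $(Q_1,\dots,Q_4)$, the following hold.

- (a) If $M_iZ$ is symmetric for $i=1,2,3$, then $Z$ is a multiple of $I$.
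- (b) For every two-dimensional subspace $\Pi\subset\mathcal U$, only finitely many invertible $E$ satisfy $E(\sum_ic_iM_i)E^\top=\sum_ic_iM_i$ for all $c\in\Pi$.

*Proof.* A polynomial that is nonzero at some point of $\mathcal H^4$ is nonzero at $(M_1,\dots,M_4)$ for almost every tuple of tasks. This follows by applying Lemma 2(a) to one argument at a time and using Fubini's theorem.

(a) The claim says that the linear map $Z\mapsto(M_iZ-Z^\top M_i)_{i\le3}$ has rank $m^2-1$. This is certified by a nonzero minor, so one example in $\mathcal H^3$ suffices. Take the matrices $G^{1/2}N_iG^{1/2}$, where
$$N_1=I,\qquad N_2=\mathrm{Diag}(1,\dots,m),\qquad N_3=I+\mathbf 1\mathbf 1^\top .$$
Each $N_i-I$ is singular, so these matrices lie in $\mathcal H$. With $Z'=G^{1/2}ZG^{-1/2}$, the condition is that each $N_iZ'$ be symmetric. The three conditions force $Z'$ to be symmetric, then diagonal, then scalar.

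(b) We first show that the ternary form $c\mapsto\det(\sum_ic_iM_i)$, on the complexification of $\mathcal U$, is smooth for almost every tuple. By the discriminant criterion, one example in $\mathcal H^4$ suffices. Dixon's theorem provides a smooth form $\det(\sum_{j\le3}c_jN_j)$. Its curve contains three non-collinear points, so after a change of basis each $N_j$ is singular. The example is $(G+N_1,G+N_2,G+N_3,G)$.

Now assume the form is smooth. Every matrix $\sum_ic_iM_i$ with nonzero $c$ in the complexification of $\mathcal U$ has corank at most one. Otherwise its adjugate, and with it the gradient of the form, would vanish. Also, the form is irreducible of degree $m>1$, so it does not vanish identically on $\Pi$.

Choose a basis of $\Pi$ whose associated matrices $U_1,U_2$ have $U_1$ invertible. The corank bound shows that $\Gamma:=U_2U_1^{-1}$ is nonderogatory. If $EU_jE^\top=U_j$ for $j=1,2$, then $E$ commutes with $\Gamma$, and is therefore a polynomial in $\Gamma$. Each $\Gamma^kU_1$ is symmetric, so $EU_1=U_1E^\top$. Hence $U_1=EU_1E^\top=E^2U_1$, and $E^2=I$. The algebra $\mathbb C[\Gamma]$ is a product of at most $m$ algebras $\mathbb C[x]/(x^k)$, in each of which the only square roots of $1$ are $\pm1$. There are thus at most $2^m$ choices of $E$. ∎

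### C.2 Wrong Candidates

A *candidate* is a pair $(\lambda,E)$ with $\lambda>0$ and $E$ real and invertible. It is *wrong* unless it equals $(1,\pm I)$. Its *residual* on a task is
$$T_{\lambda,E}(Q):=EM(Q)E^\top-\big(Q+\lambda S(Q)\big)^{-1}.$$
A *definite line* is a subset of $\mathbb S$ of the form $V_0+\mathbb RV$ with $V\succ0$.

**Lemma 4.** Let $m\ge4$ and $V\succ0$. Let $E$ and $\Omega$ be invertible, and let $L$ be nonderogatory. Define
$$\mathcal L(Z):=EZE^\top-\Omega\big(Z+\beta LZL^\top\big)\Omega^\top .$$
Suppose either that $\beta\ne0$, or that $\beta=0$, $\Omega=I$ and $E\ne\pm I$. Then the subspace $\mathcal K:=\{Z\in\mathbb S:\mathcal L(Z)\in\mathbb RV\}$ has codimension at least $m-1$.

*Proof.* Suppose $\beta\ne0$, and let $k$ be the codimension. The vectors $u\in\mathbb C^m$ with $\mathcal L(uu^\top)\in\mathbb CV$ are the common zeros of $k$ quadratic forms. They form a set of dimension at least $m-k$.

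For such $u$, the matrix $\mathcal L(uu^\top)$ has rank at most $3<m$, so it is zero. Then $uu^\top+\beta(Lu)(Lu)^\top$ has rank at most one, so $u$ is zero or an eigenvector of $L$. These vectors form finitely many lines. Hence $m-k\le1$.

Now suppose $\beta=0$ and $\Omega=I$. If $E$ is scalar and different from $\pm I$, then $\mathcal K=\mathbb RV$. Otherwise, choose a real $u$ with $u$ and $Eu$ linearly independent. Consider the $m$-dimensional space of matrices $Z_v=uv^\top+vu^\top$, with $v\in\mathbb R^m$.

The quadratic form of $\mathcal L(Z_v)$ vanishes on the nonzero subspace $\{u,Eu\}^\perp$. So $Z_v\in\mathcal K$ forces $\mathcal L(Z_v)=0$, that is,
$$(y^\top Eu)(y^\top Ev)=(y^\top u)(y^\top v)\qquad\text{for all }y .$$
Unique factorization of polynomials gives $v\in\mathbb R\,Eu$. Thus $\mathcal K$ meets an $m$-dimensional space in dimension at most one. ∎

**Lemma 5.** Let $m\ge4$. For every wrong candidate $(\lambda,E)$ and every definite line $\ell$, the set
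$$\{Q\in\Theta:\ L(Q)\text{ is nonderogatory and }T_{\lambda,E}(Q)\in\ell\}$$
has dimension at most $d-(m-2)$.

*Proof.* Suppose the set is nonempty. Pass to the corresponding pairs $(M,\tau)$, and take a smooth submanifold of full dimension among them. On it,
$$T_{\lambda,E}=EME^\top-P_\lambda^{-1},\qquad P_\lambda:=P+(\lambda-1)S\succ0 .$$
Along a tangent vector $(Z,0)$, the derivatives of $P$ and $S$ are $-PZP$ and $-PLZL^\top P$. The derivative of $T_{\lambda,E}$ is therefore $\mathcal L(Z)$, with $\beta=\lambda-1$ and $\Omega=P_\lambda^{-1}P$.

This derivative must be parallel to $\ell$, so $Z\in\mathcal K$. Lemma 4 applies, because $\lambda=1$ implies $\Omega=I$ and $E\ne\pm I$. Vectors of the form $(Z,0)$ have codimension at most one in the tangent space. The dimension is thus at most $1+d-(m-1)$. ∎

### C.3 Eliminating the Wrong Candidates

Assume that $(Q_1,\dots,Q_4)$ satisfies Lemma 3. Let $\Sigma'$ have the same demonstrations as $\Sigma$, and mark its quantities with primes.

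**Step 1: the rival yields a candidate.** Equality of the gains gives
$$M_i'=E_0M_iC^{-1}C',\qquad E_0:=A'A^{-1}.$$
So the matrices $M_i\,C^{-1}C'E_0^{-\top}=E_0^{-1}M_i'E_0^{-\top}$ are symmetric and positive definite. By Lemma 3(a), $C^{-1}C'E_0^{-\top}=\lambda^{-1}I$ for some $\lambda>0$. With $E:=\lambda^{-1/2}E_0$,
$$A'=\lambda^{1/2}EA,\qquad C'=\lambda^{-1/2}CE^\top,\qquad M_i'=EM_iE^\top,\qquad S_i'=\lambda S_i .$$
Equation (3) for $\Sigma'$ now reads
$$T_{\lambda,E}(Q_i)=G'-\tau_i'W'\qquad\text{for all }i. \tag{7}$$
All residuals therefore lie on a definite line. For the unsafe teacher they are all equal.

**Step 2: few candidates pass the first tasks.** Suppose the first four residuals of a candidate are collinear. Then $c\mapsto\sum_ic_iT_{\lambda,E}(Q_i)$ has rank at most one on $\mathcal U$, so it vanishes on some two-dimensional subspace $\Pi$. That is,
$$E\Big(\sum_ic_iM_i\Big)E^\top=\sum_ic_i(Q_i+\lambda S_i)^{-1}\qquad\text{for all }c\in\Pi .$$
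Fix $\lambda$ and $\Pi$. If $E_1$ and $E_2$ both solve this, then $E_1^{-1}E_2$ belongs to the finite set of Lemma 3(b). The scalar $\lambda$ has one degree of freedom and $\Pi$ has two. So these candidates form a semialgebraic set of dimension at most $3$.

Similarly, taking $\Pi=\{c\in\mathcal U:c_4=0\}$, the candidates whose first three residuals are equal have dimension at most $1$. This holds for almost every $(Q_1,Q_2,Q_3)$.

**Step 3: the unsafe teacher.** Fix such a triple. Apply Lemma 5 to each wrong candidate whose first three residuals are equal, with $\ell=T_{\lambda,E}(Q_1)+\mathbb RI$. Apart from the null set of Lemma 2(c), the tasks $Q_4$ on which some such candidate survives have dimension at most
$$1+d-(m-2)<d .$$
So $(\lambda,E)=(1,\pm I)$ for almost every tuple. Then $(A',C')=\pm(A,C)$, and (7) gives $G'=G$. These matrices determine the unsafe teacher, which proves part 1.

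**Step 4: the safe teacher.** We show that, for almost every $n$-tuple, no wrong candidate has all its residuals on a definite line. There are finitely many orderings of the tasks. It thus suffices to treat candidates for which either $T_{\lambda,E}(Q_1)\ne T_{\lambda,E}(Q_2)$ or all residuals are equal.

In the first case, let $\ell$ be the line through the first two residuals. In the second, let $\ell=T_{\lambda,E}(Q_1)+\mathbb RI$. In both cases $\ell$ is a definite line that contains all residuals and is determined by the candidate and $(Q_1,Q_2)$.

Fix $(Q_1,\dots,Q_4)$ as in Lemma 3, and discard the null set of Lemma 2(c) from each remaining coordinate. By Step 2 and Lemma 5, the tuples $(Q_5,\dots,Q_n)$ on which some wrong candidate survives have dimension at most
$$3+(n-4)\big(d-(m-2)\big).$$
This is less than $(n-4)d$ when $(n-4)(m-2)>3$, which holds for $n\ge n_m$. By Fubini's theorem, the exceptional $n$-tuples form a null set.

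Outside this set, $(A',C')=\pm(A,C)$, and (7) becomes $G-\tau_iW=G'-\tau_i'W'$. By Lemma 2(b), we may assume $\tau_1\ne\tau_2$. Subtracting the first two equations gives $W'=cW$, and $c>0$ because both matrices are positive definite. Then $G'=G+sW$ with $s=c\tau_1'-\tau_1$. Hence $\Sigma'$ is equivalent to $\Sigma_s$. ∎

**Proof of Corollary 1.** The rival is equivalent to some $\Sigma_s$. By (4), equality of the unsafe demonstrations gives $\bar M(-s)=\bar M(0)$ on the extra task. Lemma 1(c) forces $s=0$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 1

### D.1 Upper Bounds

The student of the unsafe teacher outputs the gain of any system consistent with the demonstrations. By Theorem 2, it is almost surely correct.

The student of the safe teacher receives a test task $Q$ and looks for a consistent system whose safe closed-loop matrix at $Q$ is invertible. If there is one, it outputs that system's gain. Otherwise it outputs the gain of any consistent system. Both students can be made measurable by semialgebraic selection.

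Almost surely, every consistent system is equivalent to a shift $\Sigma_s$ of the true system. The safe student is correct in both of the following cases.

- **Some training task has $h(Q_i)<0$.** By part 1 of Theorem 1, consistency requires $\max\{s,h(Q_i)\}=0$. So $s=0$.
- **All training tasks and the test task have $h\ge0$.** A small negative shift is consistent, and its closed-loop matrix at $Q$ is invertible by part 2 of Theorem 1. The student therefore selects some $s<h(Q)$. Then $\max\{s,h(Q)\}=\max\{0,h(Q)\}$, so its gain is the true one.

With $p=\mu(h<0)$, the remaining case has probability $p(1-p)^n\le n^n/(n+1)^{n+1}$.

### D.2 Lower Bound

**Lemma 6.** For the system $\Sigma^{a,g}$ of Section 4,
$$h(Q)=t(Q)-g,\qquad t(Q):=\frac{a(1-a)}{\|Q\|_2}.$$
The safe teachers of $\Sigma^{a,g}$ and $\Sigma^{a,g'}$ agree at $Q$ if and only if $\max\{g,t(Q)\}=\max\{g',t(Q)\}$. The safe gain of $\Sigma^{a,g}$ along a top eigenvector of $Q$ is $-a/\max\{g,t(Q)\}$.

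*Proof.* Work in an orthonormal eigenbasis of $Q$, with eigenvalues $q_j$. The iterates in Lemma 1(b) are diagonal, so $\bar M(\sigma)$ is diagonal. Let
$$\varphi_q(x):=x-\frac{x}{qx+a^2}.$$
Then $\sigma\in\mathcal I$ if and only if each inequality $\varphi_{q_j}(x)\le g-\sigma$ has a solution $x>0$. The greatest solutions are the diagonal entries of $\bar M(\sigma)$.

Since $\varphi_q$ increases with $q$, the eigenvalue $q=\|Q\|_2$ determines both the endpoint of $\mathcal I$ and the least entry of $\bar M(\sigma)$. The function $\varphi_q$ is strictly convex on $x>0$, with minimizer $a(1-a)/q$. At the endpoint of $\mathcal I$, the least entry is therefore $t(Q)$, which gives the formula for $h$. The other claims follow from Theorem 1, (5) and (6). ∎

Let $p=1/(n+1)$. Since $\mu$ has a density, $\|Q\|_2$ has no atoms. Choose $q^*>0$ with $\mu(\|Q\|_2>q^*)=p$, and put $g^*=a(1-a)/q^*$. Fix $\delta>0$, and draw $g$ uniformly from $N$ distinct points of the interval $(g^*/(1+\delta),\,g^*)$.

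By Lemma 6, the $N$ safe teachers agree when $\|Q\|_2\le q^*$, and are pairwise different when $\|Q\|_2>(1+\delta)q^*$. Suppose all training tasks are of the first kind and the test task is of the second. The student's input is then independent of $g$, so it is correct with probability at most $1/N$. For some $g$, its probability of error is thus at least
$$\Big(1-\frac1N\Big)(1-p)^n\,\mu\big(\|Q\|_2>(1+\delta)q^*\big).$$
Letting $N\to\infty$ and $\delta\to0$ gives $p(1-p)^n=n^n/(n+1)^{n+1}$.

These systems consist of nonzero multiples of $I$, so they satisfy the commutativity and alignment assumptions of Slutzky et al. Their stability margin assumption reads $a<1/(1+\sqrt2+\sqrt2\,g)$. It holds for small $a$, since $g<a/q^*$. This completes the proof of Theorem 3. ∎

### D.3 Proof of Proposition 1

Choose an integer $N\ge1/\varepsilon$, and set
$$\eta:=(4\kappa\sqrt m)^{-1/2},\qquad a:=1-\eta/2,\qquad g_j:=(5/\eta)^j\quad(j=1,\dots,N).$$
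Define
$$\Theta_0:=\{Q\in\Theta:\|Q\|_2\le a(1-a)/g_N\},\qquad \Theta_1:=\{Q\in\Theta:Q\succeq I/(2\sqrt m)\}.$$
Both sets have nonempty interior. Let $\mu$ be the mixture of the uniform distributions on $\Theta_0$ and $\Theta_1$, with weights $1-p$ and $p=1/(n+1)$. By Lemma 6, the safe teachers of the systems $\Sigma^{a,g_j}$ agree on $\Theta_0$.

Let $Q\in\Theta_1$ and $g=g_j$. The gain $-(a/g)I$ gives $x_{t+1}=w_t$, so $\gamma_\infty(Q)^2\le\|Q\|_2+a^2/g\le2$.

Suppose $J(K;Q)\le\kappa\gamma_\infty(Q)^2$. Since $Q\succ0$ and $D=I$, finite cost forces the spectral radius $\rho$ of $aI+gK$ to be less than one. By Plancherel's theorem,
$$2\kappa\ \ge\ J(K;Q)\ \ge\ \lambda_{\min}(Q)\max_{|z|=1}\big\|(zI-aI-gK)^{-1}\big\|_2^2\ \ge\ \frac1{2\sqrt m\,(1-\rho)^2}.$$
Hence $\rho\le1-\eta$. Every eigenvalue $k$ of $K$ then satisfies $|a+gk|\le1-\eta$, and so
$$\frac{\eta}{2g}\le|k|\le\frac2g .$$

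These intervals are disjoint for $g=g_1,\dots,g_N$. No gain is therefore within a factor $\kappa$ of optimal for two of the $N$ systems.

With probability at least $p(1-p)^n$, all training tasks lie in $\Theta_0$ and the test task lies in $\Theta_1$. On this event the student's input does not depend on $j$. Averaging over $j$ yields a system on which it fails with probability at least $(1-1/N)\,p(1-p)^n$. ∎
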